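\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\gc}{\gamma_\circ}

\title{The Optimal Transport Euler Method Has Worst-Case\\ Order One Half for Smooth Non-Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
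Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger predict an evolving probability measure by extrapolating optimal transport maps between simulated snapshots. They prove that the underlying Euler method is first-order accurate when its velocity field is known and sufficiently regular. We find the global order of the method that uses snapshots. Our simulator is the exact flow of a smooth autonomous vector field satisfying mild growth conditions, and the lags and burn-in are fixed multiples of the step $H$. If the field is a gradient, the Wasserstein error is $O(H)$. For every other field, the worst error over initial measures in a large ball is of exact order $\sqrt H$. Polynomial extrapolation of any degree has the same order, with one possible exception, whose order is at most $3/4$. The lower bounds use about $1/H$ particles on a closed curve. Up to a logarithm, they hold for one fixed smooth curve along a sequence of step sizes. For a rigid rotation and the original difference formulas, they also hold for arbitrarily short lags and all sufficiently large numbers of particles.
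\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the accuracy with which a curve of probability measures $t\mapsto\mu_t$ on $\R^d$ can be continued from unlabeled snapshots. Suppose an oracle $E_h$ advances a measure by a short time $h$. Karris et al.\ \cite{KNKLC} take a longer step $H$ by setting
\begin{equation}\label{eq:euler}
\mu_{(n+1)}=\Big(\id+\frac Hh\big(T_{\mu_{(n)}}^{E_h\mu_{(n)}}-\id\big)\Big)_\#\mu_{(n)},
\end{equation}
where $T_\mu^\nu$ is the optimal transport map from $\mu$ to $\nu$. Their full algorithm also averages centered differences and runs the oracle for a burn-in period after each step.

The main theorem of \cite{KNKLC} gives a global error of $O(H)$ in the Wasserstein distance $W_2$ for an idealized method. There, the difference quotient in \eqref{eq:euler} is replaced by a known tangent field that is Lipschitz in both the point and the measure. For \eqref{eq:euler} itself, they bound the error of a single step. This leaves two questions. Is the snapshot method also first-order accurate? And can one do better by fitting a polynomial to more snapshots?

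We answer both questions in the negative, in a setting with no noise and no stiffness. Let $E_t$ be the exact flow of a smooth vector field $u$, subject to the growth conditions \eqref{eq:u}, and keep $h/H<1$ fixed. For any $T>0$, any sufficiently large ball $B$, and all small $H$, we show that
\begin{equation}\label{eq:main}
\sup_{\operatorname{supp}\mu_0\subset B}\ \max_{nH\le T}W_2(\mu_{(n)},\mu_{nH})\quad
\begin{cases}
\le CH&\text{if $u$ is a gradient},\\
\asymp\sqrt H&\text{otherwise}.
\end{cases}
\end{equation}
The same dichotomy holds with averaging and burn-in. It also holds for polynomial extrapolation of every degree, except possibly for the parabola through three equally spaced snapshots based at the middle one. For that rule and non-gradient $u$, the order lies between $1/2$ and $3/4$. By comparison, extrapolating the path of each labeled particle has error $O(H)$ for every $u$.

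The loss comes from relabeling. When particles circulate around a closed curve, optimal transport matches each one to the image of a particle behind it. This shift turns the extrapolation into a finite-difference scheme along the curve, and that scheme amplifies ripples of wavelength $\sqrt H$. A higher-order formula should cancel the amplification to leading order. The shifts are integers, however, and rounding destroys the cancellation.

\subsection{Relation to Earlier Work}

The method \eqref{eq:euler} is a measure-valued form of projective integration \cite{GK03}. The closest general error bound is due to Cavagnari, Savar\'e, and Sodini \cite{CSS23}, who obtain $O(\sqrt H)$ for explicit Euler steps along a given dissipative probability vector field. Their class includes fields that split mass. Xu and Li \cite{XL25} show that forward Euler can fail to converge for the gradient flow of relative entropy, where each step consumes derivatives. Neither mass splitting nor diffusion occurs in our particle examples.

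For extrapolation from snapshots, Li, Cheng, and Wong \cite[Section 5.1]{LCW26} show that a second lag improves the error of one step to $O(H^3)$ when the measure follows a smooth gradient field on the torus. Our lower bound applies to their rule when it is iterated on a non-gradient flow. Gallou\"et, Natale, and Todeschi \cite{GNT} combine geodesic extrapolation with implicit steps, and the Taylor estimate in Section \ref{sec:upper} is a version of their consistency condition. To our knowledge, no sharp global rate was previously known for the snapshot method on non-gradient flows.

Our proofs borrow several ideas. We pass from smooth observables to $W_2$ by a variant of Rio's inequality \cite{Rio09}, which Bo{\l}botowski and Bouchitt\'e \cite{BB25} extended to $\R^d$. The gradient case uses a known strong convexity argument; see \cite{Gig11} and \cite[Theorem 5.1]{LCW26}. Optimal matchings on a circle are known to be cyclic shifts \cite{DSS10}, and we need an analog for two nearby curves in $\R^d$. Finally, we control the unstable modes by a finite-time version of the Lyapunov--Perron method.

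\subsection{Major Contributions}

For the flow oracles described above, we prove the following.
\begin{itemize}
\item Every consistent extrapolation rule has error $O(H)$ on smooth observables and $O(\sqrt H)$ in $W_2$. The latter improves to $O(H)$ for gradient fields (Theorem \ref{thm:upper}).
\item For every non-gradient field, the rate $\sqrt H$ is sharp for the rules of \cite{KNKLC} and for all polynomial rules other than the symmetric parabola (Corollary \ref{cor:main}). Up to a logarithm, it is attained along a sequence of step sizes by about $1/H$ particles on a fixed smooth curve (Theorem \ref{thm:lower}).
\item For a rigid rotation of the plane and the rules of \cite{KNKLC}, these lower bounds persist as $h/H\to0$ and for any number of particles $N\ge1300/h$ (Theorem \ref{thm:rotation}).
\end{itemize}

\section{Preliminaries}

\subsection{Flows and Extrapolation Rules}

Fix $T>0$ and a $C^\infty$ vector field $u\colon\R^d\to\R^d$ with
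\begin{equation}\label{eq:u}
L:=\sup_x|Du(x)|<\infty,\qquad \sup_x\,(1+|x|)\,|D^2u(x)|<\infty .
\end{equation}
For example, $u$ can be an affine field plus a compactly supported one. Let $\Phi_t$ be its flow, and write $E_t\mu=(\Phi_t)_\#\mu$ and $\mu_t=E_t\mu_0$. For bounded $t$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:flow}
\begin{gathered}
|\Phi_t(x)-x|\le C|t|(1+|x|),\qquad |\Phi_t(x)-x-tu(x)|\le Ct^2(1+|x|),\\
|D\Phi_t(x)|\le e^{L|t|},\qquad (1+|x|)\,|D^2\Phi_t(x)|\le C.
\end{gathered}
\end{equation}
Throughout, $c$ and $C$ are positive constants that do not depend on $H$.

\begin{defn}
A \emph{rule} consists of a finite set $\cS\subset(-\infty,1)$ containing $0$, a delay $b\ge-\min\cS$, and real weights $(c_s)_{s\in\cS}$ with
\[
\sum_s c_s=\sum_s s\,c_s=1 .
\]
Put $\Delta=(1+b)H$. A \emph{run} is a sequence that starts at $\mu_{(0)}=\mu_0$ and continues as follows. Take $X\sim E_{bH}\mu_{(n)}$ and $Y_s\sim E_{(b+s)H}\mu_{(n)}$ such that every $(X,Y_s)$ is an optimal coupling for $W_2$, and set
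\[
\mu_{(n+1)}=\operatorname{Law}\Big(\sum_s c_sY_s\Big).
\]
The \emph{error} of the run is $\max_{n\Delta\le T}W_2(\mu_{(n)},\mu_{n\Delta})$.
\end{defn}

The requirement $\max\cS<1$ means that each step skips some simulation time. We have three examples in mind.
\begin{enumerate}
\item The \emph{forward rule} has $\cS=\{0,h/H\}$, $c_{h/H}=H/h$, and $c_0=1-H/h$. It is \eqref{eq:euler} when $b=0$, and $b>0$ adds a burn-in.
\item The \emph{centered rule} has $\cS=\{jh/H:|j|\le k\}$ with $kh<H$. Its weights are $c_0=1$ and $c_{jh/H}=H/(2kjh)$ for $j\ne0$. This is the main loop of the algorithm in \cite[Section 4.3]{KNKLC}, with Euler step $H$ and burn-in time $bH-kh$.
\item A \emph{polynomial rule} has $|\cS|\ge2$ and the Lagrange weights $c_s=\prod_{s'\ne s}\frac{1-s'}{s-s'}$. We call it a \emph{symmetric parabola} if $\cS=\{-\bar s,0,\bar s\}$ for some $\bar s$.
\end{enumerate}
Except in Section \ref{sec:rotation}, the rule stays fixed as $H\to0$.

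\subsection{Particles on a Loop}

A \emph{loop} is a continuous map $Z\colon\T\to\R^d$, where $\T=\R/2\pi\Z$. Given $N$, write
\[
\ell=\frac{2\pi}N,\qquad [Z]_N=\frac1N\sum_{j=1}^N\delta_{Z(j\ell)} .
\]
A \emph{particle run} is a run on lists of $N$ points in which every coupling is an optimal permutation, as in \cite{KNKLC}. Let $\Err_{H,N}(Z)$ be the smallest error among the particle runs from $[Z]_N$. Lower bounds on this quantity hold however ties are broken.

We measure loops by the Fourier norms
\[
\|Z\|_r=\sum_{\xi\in\Z}(1+|\xi|)^r|\hat Z(\xi)|,\qquad
\|Z\|_{(K)}=\sum_{\xi\in\Z}(K+|\xi|)\,|\hat Z(\xi)|,
\]
for integers $r\ge0$ and $K\ge1$. The norms $\|\cdot\|_r$ generate the topology of $C^\infty(\T;\R^d)$. Moreover,
\[
\sup|Z|+\sup|Z'|\le\|Z\|_1\le\|Z\|_{(K)},\qquad \sup|Z|\le\|Z\|_{(K)}/K .
\]

\begin{lem}\label{lem:comp}
Let $G$ be smooth, let $r\ge1$, and suppose $\|Z\|_r,\|\tilde Z\|_r\le R$. Then $\|G(Z)\|_r\le C$ and
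\[
\|G(Z)-G(\tilde Z)\|_r\le C\|Z-\tilde Z\|_r,\qquad
\|G(Z)-G(\tilde Z)\|_{(K)}\le C\|Z-\tilde Z\|_{(K)} .
\]
Here $C$ depends only on $d$, $r$, $R$, and the $C^{r+2}$ norm of $G$ on the ball of radius $R$.
\end{lem}

\begin{proof}
Convolving Fourier coefficients gives $\|Aw\|_j\le\|A\|_j\|w\|_j$ and $\|Aw\|_{(K)}\le\|A\|_1\|w\|_{(K)}$. By Cauchy--Schwarz, $\|G(Z)\|_0\le C\|G(Z)\|_{C^1}\le C$. The first claim follows by induction from
\[
\|G(Z)\|_j\le\|G(Z)\|_{j-1}+\|DG(Z)\|_{j-1}\|Z'\|_{j-1}\qquad(1\le j\le r).
\]
For the other two, write $G(Z)-G(\tilde Z)=A\,(Z-\tilde Z)$ with $A=\int_0^1DG(tZ+(1-t)\tilde Z)\,dt$, and apply the first claim to $DG$.
\end{proof}

The next lemma turns examples that depend on $H$ into a single example.

\begin{lem}\label{lem:baire}
Let $\alpha>0$, let a rule and a number $N$ be given for each small $H$, and let $\cU\subset C^\infty(\T;\R^d)$ be open and nonempty. Suppose that for each $\gamma$ in a dense subset of $\cU$ and each $r\ge1$, there are $c>0$ and smooth loops $\gamma_H$ with
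\[
\|\gamma_H-\gamma\|_r\to0,\qquad \Err_{H,N}(\gamma_H)\ge cH^\alpha/\sqrt{\log(1/H)}\qquad(H\to0).
\]
Then every $\gamma$ in a dense $G_\delta$ subset of $\cU$ satisfies $\Err_{H,N}(\gamma)>H^\alpha/\log(1/H)$ along a sequence $H\to0$.
\end{lem}

\begin{proof}
Fix $H$, and consider particle runs from a convergent sequence of loops. Along a subsequence, they all use the same permutations up to time $T$. These permutations remain optimal in the limit, and the errors converge. Hence $\Err_{H,N}$ is lower semicontinuous. The set of $\gamma\in\cU$ that satisfy the desired inequality for some $H<1/j$ is therefore open. It is dense by hypothesis, so Baire's theorem applies.
\end{proof}

\section{Upper Bounds for Arbitrary Initial Measures}\label{sec:upper}

For $f\in C^1(\R^d)$, write $\|f\|_*=|\nabla f(0)|+\operatorname{Lip}(\nabla f)$.

\begin{thm}\label{thm:upper}
Fix a rule and $R>0$. For all small $H$, every run with $\int|x|^2\,d\mu_0\le R^2$ satisfies the following whenever $n\Delta\le T$:
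\begin{enumerate}
\item[(i)] $\big|\int f\,d(\mu_{(n)}-\mu_{n\Delta})\big|\le CH\|f\|_*$ if $\|f\|_*<\infty$;
\item[(ii)] $W_2(\mu_{(n)},\mu_{n\Delta})\le C\sqrt H$;
\item[(iii)] $W_2(\mu_{(n)},\mu_{n\Delta})\le CH$ if $u$ is a gradient.
\end{enumerate}
\end{thm}

To deduce (ii) from (i), we use the following form of the inequality in \cite{Rio09,BB25}. We include a short proof, since our measures need not have equal means.

\begin{lem}\label{lem:rio}
If $\mu$ and $\nu$ have second moments at most $R^2$, then some $f$ with $\|f\|_*\le2+4R$ satisfies $\int f\,d(\nu-\mu)\ge\frac12W_2^2(\mu,\nu)$.
\end{lem}

\begin{proof}
Let $(X,Y)$ be an optimal coupling. Then $Y\in\partial\varphi(X)$ almost surely for a lower semicontinuous convex function $\varphi$. The Moreau envelope $g(z)=\min_x\{\varphi(x)+\frac12|z-x|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla g(X+Y)=Y$. Put $f(z)=g(2z)-|z|^2$. Its Hessian lies between $-2I$ and $2I$, and $\nabla f(\frac{X+Y}2)=Y-X$. Expanding about this midpoint gives $f(Y)-f(X)\ge\frac12|Y-X|^2$. Also $|\nabla f(0)|\le\E|Y-X|+\E|X+Y|\le4R$.
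\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider one step, and put $D_s=Y_s-X$. Since $\Phi_{sH}(X)$ has the law of $Y_s$, optimality and \eqref{eq:flow} give $\|D_s\|_{L^2}\le CH(1+\|X\|_{L^2})$. Thus $1+(\int|x|^2d\mu_{(n)})^{1/2}$ grows by a factor of at most $1+CH$ per step. The second moments stay bounded, and so $\|D_s\|_{L^2}\le CH$.

Let $\|f\|_*\le1$. Expanding both sides of $\E f(Y_s)=\E f(\Phi_{sH}(X))$ about $X$ yields
\[
\E\langle\nabla f(X),D_s\rangle=sH\,\E\langle\nabla f(X),u(X)\rangle+O(H^2).
\]
Since $\sum c_s=\sum sc_s=1$, it follows that
\[
\E f\Big(\sum_sc_sY_s\Big)=\E f(X)+H\,\E\langle\nabla f(X),u(X)\rangle+O(H^2)=\E f(\Phi_H(X))+O(H^2).
\]
In other words, $|\int f\,d(\mu_{(j+1)}-E_\Delta\mu_{(j)})|\le CH^2\|f\|_*$ at each step $j$. By \eqref{eq:flow}, we have $\|f\circ\Phi_t\|_*\le C\|f\|_*$ for $0\le t\le T$. Apply the one-step bound to $f\circ\Phi_{(n-1-j)\Delta}$ and sum over $j<n$ to get (i). Lemma \ref{lem:rio} then gives (ii).

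For (iii), let $t=sH$ with $L|t|\le\frac12$. Then $\id+tu=\nabla\psi$ with $\frac12I\le D^2\psi\le\frac32I$, and the convex conjugate satisfies $\frac23I\le D^2\psi^*\le2I$. Hence
\[
\tfrac13|y-\nabla\psi(x)|^2\le\psi(x)+\psi^*(y)-\langle x,y\rangle\le|y-\nabla\psi(x)|^2 .
\]
An optimal coupling minimizes the mean of the middle expression. Comparing $(X,Y_s)$ with $(X,\Phi_t(X))$ gives $\|Y_s-X-tu(X)\|_{L^2}\le CH^2$. Therefore $\|\sum c_sY_s-\Phi_H(X)\|_{L^2}\le CH^2$, and
\[
W_2(\mu_{(n+1)},\mu_{(n+1)\Delta})\le e^{L\Delta}W_2(\mu_{(n)},\mu_{n\Delta})+CH^2 .
\]
Iterating proves (iii).
\end{proof}

\begin{rmk}
The particle-wise method keeps the labels, that is, it uses $\Phi_{sH}(X)$ in place of $Y_s$. By \eqref{eq:flow}, the last recursion then holds for every $u$. That method is therefore always at least first-order accurate in our setting.
\end{rmk}

\section{Lower Bounds for Empirical Measures}\label{sec:lower}

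\subsection{Motivation from Finite Differences}

The following informal calculation explains the exponent. Place many particles on a loop $Z$ near the unit circle in $\mathbb C$, and let $u(z)=\ii z$. After time $h$, the particle that started at $Z(\sigma-h)$ is almost at $Z(\sigma)$, so optimal transport pairs these two positions. The step \eqref{eq:euler} becomes
\[
Z(\sigma)\longmapsto\Big(1-\frac Hh\Big)Z(\sigma)+\frac Hh\,e^{\ii h}Z(\sigma-h).
\]
Apart from the factor $e^{\ii h}$, this is the upwind scheme with Courant number $H/h>1$. It multiplies the height of a ripple with $K$ oscillations by about $1+\frac12K^2H(H-h)$. If $K$ is a large multiple of $H^{-1/2}$, the ripple grows by a large factor before time $T$. The pairing should persist while the ripple has small slope, which allows a height of order $1/K\asymp\sqrt H$.

For a general rule, we must account for the rounding of the shifts. Call $\lambda>0$ \emph{regular} if no $\lambda s$ with $s\in\cS$ lies in $\Z+\frac12$. Let $\theta_s$ be the integer nearest to $\lambda s$, and define
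\[
m(x)=\sum_sc_se^{-\ii\theta_sx}.
\]

\begin{defn}
For an integer $q\ge1$, a rule is \emph{$q$-amplifying} if, for some regular $\lambda$ and some $\kappa>0$, we have $|m(x)|^2=1+\kappa x^{2q}+O(x^{2q+2})$ as $x\to0$.
\end{defn}

\subsection{The Order Barrier}

\begin{thm}\label{thm:lower}
Suppose $u$ is not a gradient. Fix a $q$-amplifying rule, and put $\alpha=1-\frac1{2q}$. There are particle numbers $N=N(H)\asymp1/H$ with the following properties.
\begin{enumerate}
\item[(i)] There are $c>0$ and a ball $B$ such that, for every small $H$, some smooth loop $\gamma_H$ in $B$ has $\Err_{H,N}(\gamma_H)\ge cH^\alpha$. There is also a smooth probability density supported in $B$, depending on $H$, from which every run has error at least $cH^\alpha$.
\item[(ii)] There is a nonempty open set $\cU\subset C^\infty(\T;\R^d)$ such that every $\gamma$ in a dense $G_\delta$ subset of $\cU$ satisfies $\Err_{H,N}(\gamma)>H^\alpha/\log(1/H)$ along a sequence $H\to0$.
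\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
Suppose $u$ is not a gradient, and let $B$ be a sufficiently large ball. For a fixed forward, centered, or polynomial rule other than a symmetric parabola, with any delay, the supremum of the error over runs starting in $B$ is $\asymp\sqrt H$ as $H\to0$. For a symmetric parabola, it lies between $cH^{3/4}$ and $C\sqrt H$.
\end{cor}

The corollary follows from Theorems \ref{thm:upper} and \ref{thm:lower} and the next lemma. The remaining subsections prove Theorem \ref{thm:lower}.

\begin{lem}
Symmetric parabolas are $2$-amplifying. All other polynomial rules, and all forward and centered rules, are $1$-amplifying.
\end{lem}

\begin{proof}
We have $|m(x)|^2=1-Vx^2+O(x^4)$, where $V=\sum c_s\theta_s^2-(\sum c_s\theta_s)^2$. Thus a rule is $1$-amplifying if $V<0$ for some regular $\lambda$. Write $\theta_s=\lambda s+\beta(\lambda s)$, where $\beta$ is $1$-periodic and $\beta(x)=-x$ for $|x|<\frac12$. Setting $c_s=0$ outside $\cS$, we obtain
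\begin{gather*}
V=\lambda^2\Big(\sum_sc_ss^2-1\Big)+2\lambda g(\lambda)+O(1),\\
g(\lambda)=\sum_{s>0}d_s\,\beta(\lambda s),\qquad d_s=(1+s)c_{-s}-(1-s)c_s .
\end{gather*}
Forward rules, centered rules, and polynomial rules with two nodes have $\sum c_ss^2<1$. For them, $V<0$ when $\lambda$ is large. Every remaining polynomial rule has $\sum c_ss^2=1$.

Suppose first that $\cS\ne-\cS$. All the Lagrange weights are nonzero, so some $d_s$ is nonzero. Let $s_0$ be the least such $s$. The frequencies of $\lambda\mapsto\beta(\lambda s)$ are nonzero multiples of $s$, and $\int_0^1\beta(x)\sin(2\pi x)\,dx\ne0$. Hence $g$ has long-run mean zero, while $g(\lambda)\sin(2\pi s_0\lambda)$ has nonzero long-run mean. One of the functions $g(\lambda)(1\pm\sin(2\pi s_0\lambda))$ therefore has negative mean. It follows that $g(\lambda)\le-c$ for arbitrarily large regular $\lambda$, and $V<0$ for the large ones among these.

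Now suppose that $\cS=-\cS$, and let $\bar s=\max\cS<1$. Then
\[
c_{\pm\bar s}=\frac{1\pm\bar s}{2\bar s^2}\,\Pi,\qquad
\Pi=\prod_{s\in\cS,\ 0<s<\bar s}\frac{1-s^2}{\bar s^2-s^2}.
\]
Take $\lambda$ slightly above $1/(2\bar s)$, so that $\theta_{\pm\bar s}=\pm1$ and all other shifts vanish. Then $V=\Pi(1-\Pi)/\bar s^2$. If $|\cS|\ge5$, then $\Pi>1$ and $V<0$. If $|\cS|=3$, then $\Pi=1$, and a direct calculation gives $|m(x)|^2=1+(\bar s^{-4}-\bar s^{-2})(1-\cos x)^2$.
\end{proof}

\subsection{Optimal Matchings Near a Circle}

If $u$ is not a gradient, then $Du$ is not symmetric at some point. By Stokes' theorem, $u$ has nonzero circulation around a small circle there. A similarity of $\R^d$ carries runs to runs and multiplies all errors by a constant. We may therefore assume that
\[
\gc(\sigma)=(\cos\sigma,\sin\sigma,0,\dots,0)\qquad\text{satisfies}\qquad
\omega:=\frac1{2\pi}\int_\T\langle u(\gc),\gc'\rangle\,d\sigma>0 .
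\]
For a sequence indexed by $\Z/N\Z$, write $\partial x_j=x_{j+1}-x_j$.

\begin{lem}\label{lem:cyclic}
Let $N\ge24$, and suppose that $\partial x_j/\ell$ and $\partial y_j/\ell$ are within $\frac1{20}$ of $\gc'(j\ell)$ for all $j$. Suppose also that
\[
A_0:=\sum_j\langle\partial x_j,y_j\rangle\le0<A_1:=\sum_j\langle\partial x_j,y_{j+1}\rangle .
\]
Then every optimal permutation is either $x_j\mapsto y_j$ or $x_j\mapsto y_{j-1}$. If $A_0<0$, the first is the unique optimal coupling.
\end{lem}

\begin{proof}
Choose $\vartheta\in[0,1)$ with $(1-\vartheta)A_0+\vartheta A_1=0$. Then the equations $\partial\varphi_j=\langle\partial x_j,y_j+\vartheta\,\partial y_j\rangle$ have a periodic solution $\varphi$. Put
\[
G_{ij}=\varphi_j-\varphi_i-\langle x_j-x_i,y_i\rangle .
\]
This differs from $\frac12|x_j-y_i|^2$ by a function of $i$ plus a function of $j$, so the two costs have the same optimal couplings. Clearly $G_{ii}=0$. Write $J_{pp'}=\langle\partial x_p,\partial y_{p'}\rangle$. For $1\le n\le N/2$, telescoping gives
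\begin{align*}
G_{i,i+n}&=\sum_{i\le p'<p<i+n}J_{pp'}+\vartheta\sum_{i\le p<i+n}J_{pp},\\
G_{i,i-n}&=\sum_{i-n\le p<p'<i}J_{pp'}+(1-\vartheta)\sum_{i-n\le p<i}J_{pp}.
\end{align*}
By hypothesis, $J_{pp'}\ge\ell^2(\cos((p-p')\ell)-0.11)$. This is positive when $|p-p'|\le3$, which covers the diagonal terms and all terms for $n\le4$. For $n\ge5$,
\[
\sum_{0\le p'<p<n}\cos((p-p')\ell)=\frac{\sin^2(n\ell/2)}{2\sin^2(\ell/2)}-\frac n2\ge\frac{2n^2}{\pi^2}-\frac n2\ge\frac{n^2}{10}>0.11\binom n2 ,
\]
so the double sums are again positive. Thus $G_{ij}>0$ for $j\ne i$, except that $G_{i,i+1}=0$ when $\vartheta=0$, that is, when $A_0=0$. Finally, a permutation of $\Z/N\Z$ that moves each index by $0$ or $1$ is either the identity or the full shift.
\end{proof}

\begin{lem}\label{lem:shift}
For each $\varepsilon\in(0,\frac14)$ there is $\eta_0>0$ with the following property. Suppose that $\|Z-\gc\|_1$, $\ell$, and $|t|$ are at most $\eta_0$. Put $x_j=Z(j\ell)$ and $\bar\theta=\omega t/\ell$. Then every optimal permutation from $[Z]_N$ to $E_t[Z]_N$ has the form $x_j\mapsto\Phi_t(x_{j-\theta})$, where $\theta$ is an integer with
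\begin{equation}\label{eq:shift}
|\theta-\bar\theta|\le\tfrac12+\varepsilon(1+|\bar\theta|).
\end{equation}
If only one integer satisfies \eqref{eq:shift}, then the optimal coupling is unique.
\end{lem}

\begin{proof}
Consider integers $|\theta|\le2|\bar\theta|+3$, for which $\theta\ell=O(\eta_0)$. Uniformly in $j$ and $\theta$,
\begin{align*}
\partial x_j&=\ell\big(\gc'(j\ell)+O(\eta_0)\big),\\
\Phi_t(x_{j-\theta})&=x_j-\theta\ell\big(\gc'(j\ell)+O(\eta_0)\big)+t\big(u(\gc(j\ell))+O(\eta_0)\big).
\end{align*}
Periodicity gives $\sum\langle\partial x_j,x_j\rangle=-\frac12\sum|\partial x_j|^2$, and the Riemann sum for $\omega$ has error $O(\ell)$. Hence
\[
A(\theta):=\frac1{N\ell^2}\sum_j\langle\partial x_j,\Phi_t(x_{j-\theta})\rangle=\bar\theta-\theta-\tfrac12+O\big(\eta_0(1+|\bar\theta|)\big).
\]
Choose $\eta_0$ so that the remainder is at most $\varepsilon(1+|\bar\theta|)$ in absolute value. Then $A$ is positive at the left end of our range and negative at the right end. Take $\theta$ with $A(\theta)\le0<A(\theta-1)$. It satisfies \eqref{eq:shift}, and so does $\theta+1$ if $A(\theta)=0$.

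The points $y_j=\Phi_t(x_{j-\theta})$ satisfy $\partial y_j/\ell=\gc'(j\ell)+O(\eta_0)$. For small $\eta_0$, Lemma \ref{lem:cyclic} applies with $A_0=N\ell^2A(\theta)$ and $A_1=N\ell^2A(\theta-1)$, and it gives both claims.
\end{proof}

We also need to know that relabeling cannot hide a ripple.

\begin{lem}\label{lem:ripple}
Let $2\le K\le N/4$ be an integer, let $0<a\le\frac1{200}$, and let $\phi\in\R$. Suppose that
\[
\sup|Z'-\gc'|\le\tfrac1{120},\qquad \sup_\sigma|\tilde Z(\sigma)-Z(\sigma)-a\gc(K\sigma+\phi)|\le\tfrac a{25}.
\]
Then $W_2([\tilde Z]_N,\nu)\ge a/2$ for every probability measure $\nu$ supported on $Z(\T)$.
\end{lem}

\begin{proof}
Fix $\sigma$ and put $v=\tilde Z(\sigma)-Z(\sigma)$, so that $|v|\le1.04a\le\frac1{120}$. Let $Z(\sigma+t)$, with $|t|\le\pi$, be a point of $Z(\T)$ nearest to $\tilde Z(\sigma)$. Then $|t|/2\le|Z(\sigma+t)-Z(\sigma)|\le2|v|$, and so
\[
|\langle Z(\sigma+t)-Z(\sigma),\gc(\sigma)\rangle|\le\frac{t^2}2+\frac{|t|}{120}\le\frac{|v|}{10}.
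\]
Projecting onto $\gc(\sigma)$ gives
\[
\operatorname{dist}(\tilde Z(\sigma),Z(\T))\ge|\langle v,\gc(\sigma)\rangle|-\frac{|v|}{10}\ge a\,|\cos((K-1)\sigma+\phi)|-0.15a .
\]
On the grid $\sigma=j\ell$, the cosine has root mean square $1/\sqrt2$, and $1/\sqrt2-0.15>\frac12$.
\end{proof}

\subsection{Construction of the Initial Data}

Perturbing the initial loop and iterating forward is difficult to control. A nonlinear flow creates higher harmonics, which can grow much faster than the ripple and change the matching. We avoid this by prescribing the fast-growing modes at the final time and the other modes at the initial time. This produces two runs that start close together and end far apart.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: Reduction to a difference scheme.}
Take $\lambda$, $\theta_s$, and $m$ from the definition of a $q$-amplifying rule, and let $N=\lceil2\pi\lambda/(\omega H)\rceil$. Then $\omega sH/\ell\to\lambda s$. Since $\lambda$ is regular, we can fix $\varepsilon$ so that, for small $H$, the only solution of \eqref{eq:shift} with $t=sH$ is $\theta_s$.

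Apply Lemma \ref{lem:shift} to the loop $\Phi_{bH}(Z)$. We obtain $\eta\in(0,\frac1{240})$ such that the following holds for small $H$. If $\|Z-\gc\|_1\le6\eta$, then all optimal couplings in a step from $[Z]_N$ are unique, and the result is $[\Psi Z]_N$, where
\[
\Psi Z(\sigma)=\sum_sc_s\,\Phi_{(b+s)H}\big(Z(\sigma-\theta_s\ell)\big).
\]
Write $\Psi=\cM+H\cR$, where $\cM Z=\sum c_sZ(\cdot-\theta_s\ell)$ is the Fourier multiplier with symbol $m(\xi\ell)$. The maps $(\Phi_{(b+s)H}-\id)/H$ and all their derivatives are bounded on compact sets, uniformly in $H$. Hence $\cR$ satisfies the three estimates of Lemma \ref{lem:comp}, uniformly in $H$ and $K$.

Let $\cU=\{\gamma\in C^\infty:\|\gamma-\gc\|_1<\eta\}$, and fix $\gamma\in\cU$ and $r\ge1$. Let $\tau\le\min(T,1)$ be a small positive number with $e^{L\tau}\le2$. It will depend on $\gamma$ and $r$ but not on $H$. Put $n_*=\lfloor\tau/\Delta\rfloor$, so that $n_*H\le\tau$.

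\emph{Step 2: A linear boundary value problem.}
Given $\rho\ge1$, let $P$ be the projection onto the frequencies with $|m(\xi\ell)|<\rho$, and let $Q=I-P$. These projections preserve real-valued loops, and $\cM$ is invertible on the range of $Q$. For loops $f_0,\dots,f_{n_*-1}$, define
\[
(\cG f)_n=\sum_{0\le j<n}\cM^{n-1-j}Pf_j-\sum_{n\le j<n_*}\cM^{n-1-j}Qf_j\qquad(0\le n\le n_*).
\]
Then $(\cG f)_{n+1}=\cM(\cG f)_n+f_n$ and $P(\cG f)_0=0$. In each of our Fourier norms, the operator applied to $f_j$ has norm at most $\rho^{n-1-j}$. Therefore
\begin{equation}\label{eq:green}
\max_n\rho^{-n}\|H(\cG f)_n\|\le\tau\max_j\rho^{-j}\|f_j\| .
\end{equation}

\emph{Step 3: A run that stays smooth.}
Use Step 2 with $\rho=1+H$, so that $\rho^{n_*}\le e$, and consider the equation
\[
Z_n=\cM^nP\gamma+H(\cG f)_n,\qquad f_j=\cR(Z_j).
\]
For small $\tau$, Lemma \ref{lem:comp} and \eqref{eq:green} show that the right side is a contraction of the set
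\[
\max_n\|Z_n\|_{r+1}\le e\|\gamma\|_{r+1}+1
\]
into itself. Its fixed point satisfies $Z_{n+1}=\Psi Z_n$ and $\|Z_n-\cM^nP\gamma\|_{r+1}\le C\tau$.

Since $|m(x)|^2\le1+Cx^2$, the range of $Q$ contains only frequencies $|\xi|\ge cH^{-1/2}$. On the range of $P$, we have $|m(\xi\ell)^n-1|\le e\,n\,|m(\xi\ell)-1|\le C\tau|\xi|$. Thus, for small $\tau$ and $H$,
\[
\|Z_n-\gamma\|_1\le C\tau+C\sqrt H\le\eta\qquad(0\le n\le n_*).
\]
The loop $Z_0-\gamma$ lies in the range of $Q$ and is bounded in $\|\cdot\|_{r+1}$, so
\begin{equation}\label{eq:base}
\|Z_0-\gamma\|_r\le C\sqrt H .
\end{equation}

\emph{Step 4: A run that grows a ripple.}
Let $\Lambda$ be either $32$ or $H^{-r}$, and put
\[
K=\big\lceil C_1H^{-\alpha}(\log\Lambda)^{1/(2q)}\big\rceil,\qquad a=\eta/K,\qquad \zeta(\sigma)=a\gc(K\sigma).
\]
Then $K\ell\to0$ as $H\to0$. Now use Step 2 with $\rho=|m(K\ell)|$. Because the rule is $q$-amplifying,
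\[
n_*\log\rho\ge c\,\frac\tau H\,(KH)^{2q}\ge c\,\tau\,C_1^{2q}\log\Lambda
\]
for small $H$. Once $\tau$ is fixed, we can therefore choose $C_1$ so that $\rho^{n_*}\ge\Lambda$.

The loop $\zeta$ lies in the range of $Q$, and $\|\zeta\|_{(K)}=2\sqrt2\,\eta<3\eta$. Consider the equation
\[
w_n=\cM^{n-n_*}\zeta+H(\cG f)_n,\qquad f_j=\cR(Z_j+w_j)-\cR(Z_j),
\]
on the ball of radius $4\eta$ for the norm $\max_n\rho^{n_*-n}\|w_n\|_{(K)}$. The first term has norm less than $3\eta$. The second vanishes at $w=0$ and, by Lemma \ref{lem:comp} and \eqref{eq:green}, is $C\tau$-Lipschitz. This $C$ does not depend on $K$ or $\rho$, so we may require $C\tau\le\frac1{100}$ before choosing $C_1$. The contraction principle gives a solution with
\begin{equation}\label{eq:w}
\|w_n\|_1\le4\eta,\qquad \|w_0\|_1\le\frac{4\eta}\Lambda,\qquad \sup|w_0|\le\frac{4a}\Lambda,\qquad \sup|w_{n_*}-\zeta|\le\frac a{25}.
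\end{equation}
The loops $\tilde Z_n=Z_n+w_n$ satisfy $\tilde Z_{n+1}=\Psi\tilde Z_n$. Both $Z_n$ and $\tilde Z_n$ stay within $6\eta$ of $\gc$ in $\|\cdot\|_1$. By Step 1, $[Z_n]_N$ and $[\tilde Z_n]_N$ are the only runs from their initial measures up to step $n_*$.

\emph{Step 5: Comparison.}
Lemma \ref{lem:ripple} and \eqref{eq:w} give $W_2([\tilde Z_{n_*}]_N,[Z_{n_*}]_N)\ge a/2$. At time $n_*\Delta$, the two exact solutions are at distance at most $e^{L\tau}\cdot4a/\Lambda\le a/4$. By the triangle inequality, the error of one of the two runs at step $n_*$ is at least
\begin{equation}\label{eq:final}
a/8\ge cH^\alpha(\log\Lambda)^{-1/(2q)} .
\end{equation}

It remains to place the initial particles on a loop close to $\gamma$. Let $I_N$ move each Fourier coefficient to the congruent frequency modulo $N$ of least absolute value, dividing it equally between $\pm N/2$ in case of a tie. This preserves the values on the grid and does not increase $\|\cdot\|_r$. Moreover, $\|I_Nw\|_r\le N^{r-1}\|w\|_1$. Let $\gamma_H$ be $\gamma+I_N(Z_0-\gamma)$ or $\gamma+I_N(\tilde Z_0-\gamma)$, according to which run satisfies \eqref{eq:final}. Then $\gamma_H$ is smooth, and \eqref{eq:base} and \eqref{eq:w} give
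\[
\|\gamma_H-\gamma\|_r\le C\sqrt H+CH^{1-r}/\Lambda .
\]
With $\Lambda=H^{-r}$, this verifies the hypothesis of Lemma \ref{lem:baire} and proves (ii). With $\gamma=\gc$, $r=1$, and $\Lambda=32$, it proves the first assertion of (i).

For the assertion about densities, fix $H$, mollify $[\gamma_H]_N$ at a scale tending to zero, and take any runs from the resulting measures. Suppose their $n$th terms converge in $W_2$ to that of the particle run, where $n<n_*$. The joint laws of $(X,(Y_s)_s)$ are then relatively compact in $W_2$, and every limit couples $X$ optimally with each $Y_s$. These limiting couplings are unique and are given by maps, so the next terms also converge. By induction, the errors at step $n_*$ converge. A sufficiently fine mollification therefore has error at least $a/16$ for every run.
\end{proof}

\section{Case Study: Rigid Rotation}\label{sec:rotation}

Theorem \ref{thm:lower} ties the number of particles to the step size. For the rules of \cite{KNKLC}, we now show that adding particles and shortening the lag do not remove the problem.

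\begin{thm}\label{thm:rotation}
Let $u(z)=\ii z$ on $\mathbb C=\R^2$. For each $H$, choose a forward rule with $h\le H/2$ or a centered rule, and choose $N\ge1300/h$. The parameters $h$, $k$, $b$, and $N$ may depend on $H$ arbitrarily, provided that $b$ stays bounded.
\begin{enumerate}
\item[(i)] For every small $H$, there is a loop $\gamma_H(\sigma)=e^{\ii\sigma}+a_0e^{\ii K\sigma}$ with $a_0\asymp1/K\asymp\sqrt H$ and $\Err_{H,N}(\gamma_H)\ge c\sqrt H$.
\item[(ii)] Every $\gamma$ in a dense $G_\delta$ subset of a $C^\infty$ neighborhood of $\gc$ satisfies $\Err_{H,N}(\gamma)>\sqrt H/\log(1/H)$ along a sequence $H\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Here $\omega=1$, and all the permitted rules satisfy
\begin{equation}\label{eq:weights}
\cS\subset[-1,1],\qquad\sum_s|sc_s|=1,\qquad0\le\sum_sc_ss^2\le\tfrac12 .
\end{equation}
Take $\eta_0$ from Lemma \ref{lem:shift} with $\varepsilon=\frac1{200}$, and let $\eta=\min(\eta_0/3,\frac1{120})$. Rotations commute with the flow and preserve optimality. The lemma therefore applies whenever some rotation of the current loop is within $3\eta$ of $\gc$ in $\|\cdot\|_1$.

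For $s\ne0$, we have $|sH/\ell|\ge Nh/(2\pi)\ge200$. By \eqref{eq:shift}, the shifts $\theta_{s,n}$ used at such a step $n$ satisfy $|\theta_{s,n}\ell-sH|\le|s|H/100$. This also holds for $s=0$, since $\theta_{0,n}=0$. The step multiplies the coefficient of $e^{\ii\xi\sigma}$ by
\[
m_n(\xi)=e^{\ii bH}\sum_sc_s\,e^{\ii(sH-\xi\theta_{s,n}\ell)} .
\]

Fix a trigonometric polynomial $\gamma$ with $\|\gamma-\gc\|_1<\eta$ and an integer $r\ge1$. Let $\Lambda$ be $4$ or $H^{-r}$, and put
\[
K=\big\lceil C_1\sqrt{(\log\Lambda)/H}\big\rceil,\qquad a=\eta/K,\qquad\gamma_H(\sigma)=\gamma(\sigma)+\frac a\Lambda e^{\ii K\sigma}.
\]
Consider any particle run from $[\gamma_H]_N$, for as long as the lemma applies and $n\Delta\le T$.

For the finitely many frequencies of $\gamma$, Taylor's formula and \eqref{eq:weights} give
\[
m_n(\xi)=e^{\ii(\Delta-\xi\beta_n)}\big(1+O(H^2)\big),\qquad\beta_n=\sum_sc_s\theta_{s,n}\ell .
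\]
For the frequency $K$, write $sH-K\theta_{s,n}\ell=-KH\tilde s$. When $H$ is small, $|\tilde s-s|\le|s|/50$, and
\[
|m_n(K)|^2=1+(KH)^2\Big[\Big(\sum_sc_s\tilde s\Big)^2-\sum_sc_s\tilde s^2\Big]+O\big((KH)^4\big).
\]
By \eqref{eq:weights}, the bracket lies in $[0.4,1.1]$. Since $KH\to0$, we get $1+(KH)^2/6\le|m_n(K)|\le2$.

Put $\sigma_n=\beta_0+\dots+\beta_{n-1}$. It follows that the run is $[Z_n]_N$, where
\begin{equation}\label{eq:rot}
e^{\ii(\sigma_n-n\Delta)}Z_n(\sigma)=e^{\ii\sigma_n}\gamma(\sigma-\sigma_n)+a_ne^{\ii(K\sigma+\phi_n)}+O(H)\quad\text{in }\|\cdot\|_1
\end{equation}
for some phases $\phi_n$, with $a_0=a/\Lambda$ and $a_{n+1}=|m_n(K)|a_n$. The first term on the right is within $\eta$ of $\gc$. While $a_n<a$, the whole right side is within $3\eta$ of $\gc$, so the lemma continues to apply.

If $C_1$ is large, the lower bound on $|m_n(K)|$ forces $a_n$ to reach $a$ at some step with $n\Delta\le T$. At the first such step, $a\le a_n\le2a$. Since $H=o(a)$, Lemma \ref{lem:ripple} applies to \eqref{eq:rot}. It shows that $[Z_n]_N$ is at distance at least $a/2$ from every measure on $e^{\ii n\Delta}\gamma(\T)$. The exact solution is within $a/\Lambda$ of such a measure. Hence $\Err_{H,N}(\gamma_H)\ge a/4$.

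Taking $\gamma=\gc$ and $\Lambda=4$ proves (i). If $\Lambda=H^{-r}$, then $\|\gamma_H-\gamma\|_r\le a(2KH)^r\to0$. Trigonometric polynomials are dense in $C^\infty$, so Lemma \ref{lem:baire} proves (ii).
\end{proof}

\begin{rmk}
These results are consistent with the first-order theorem in \cite{KNKLC}. The velocity that snapshots estimate is the projection of $u$ onto the tangent space at the current measure. For the rotation, this projection is $u$ at the uniform measure on the vertices of a regular polygon, and it is zero at the uniform measure on the circle. It therefore violates the Lipschitz hypotheses of that theorem, even though the oracle is an isometry of Wasserstein space.
\end{rmk}

\begin{rmk}
Our lower bounds concern deterministic oracles, and we make no claim about particles with diffusion. The fixed initial data in our examples lie on curves, whereas the smooth densities in Theorem \ref{thm:lower}(i) depend on $H$. We do not know the rate for a fixed smooth positive density, or the exact order of the symmetric parabola.
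\end{rmk}

\end{document}
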